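\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\steer}[1]{\xrightarrow{\,#1\,}}

\title{Sharp Penalty Schedules for Best Subset Selection by the Stochastic Proximal Distance Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal distance algorithm enforces a constraint through an increasing penalty $\rho_k$. We determine which penalty schedules make it solve best subset selection in Gaussian linear regression with correlated covariates and noise variance $\sigma^2$. Fix any batch size $b$, and consider all designs with sparse eigenvalues at least $\lambda$ and all $s$-sparse signals whose nonzero coefficients exceed $a$ in magnitude. On a large data set, the algorithm almost surely selects the true support for every such model and every starting point if and only if
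\[
\sigma^2/a^2\;\le\;\liminf_{k\to\infty}\; b\rho_k/\log k\;\le\;\lambda .
\]
For streaming data the lower constant becomes $3\sigma^2/(2a^2)$. No bound on the condition number and no relaxation of the sparsity level is needed. In contrast, under the polynomial schedules of the convex theory, each of the $\binom ps$ supports is selected with positive probability on a large fixed data set. For streaming data we also obtain the exact polynomial rate of the selection error, and show that the averaged iterate is as efficient as least squares on the true support.
\end{abstract}

\section{Introduction}
Best subset selection is a basic example of estimation under a non-convex constraint. Given observations $(x_i,y_i)\in\R^p\times\R$ and a sparsity level $1\le s<p$, it asks to solve
\begin{equation}\label{eq:problem}
\min_\theta\;F(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-x_i^T\theta)^2\qquad\text{s.t.}\quad\theta\in C=\{\theta:\|\theta\|_0\le s\}.
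\end{equation}
The proximal distance algorithm \citep{keys,landeros} replaces the constraint by the penalty $\frac\rho2\mathrm{dist}(\theta,C)^2$ and raises $\rho$ as it runs. \citet{jiangxu} proposed a version that uses one minibatch per iteration. They observed that $1/\rho_k$ acts as a learning rate, and proved convergence for convex problems when $\rho_k=\rho_1k^\gamma$ with $1/2<\gamma\le1$. They also reported good performance under sparsity constraints. Among the questions they left open are the theory for non-convex constraints, the behavior of other schedules, and the role of the batch size $b$.

For problem \eqref{eq:problem} these questions have a common answer. The product $b\rho_k$ is an inverse temperature, and the algorithm performs simulated annealing over supports, driven only by its own subsampling noise. Each support is a well whose depth we compute. The schedule must cool slowly enough to leave every wrong well, and quickly enough to stay in the right one. We show that these two requirements confine it to a window of logarithmic schedules, and we identify both ends of the window exactly. To our knowledge, this is the first necessary and sufficient condition on the schedule for global support recovery by a stochastic hard thresholding method.

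Section 2 reviews related work. Section 3 describes the algorithm and the depths of its wells. Section 4 states the results, and Section 5 works out examples. Section 6 discusses limitations. All proofs appear in the Appendix.

\section{Background and Motivation}
\paragraph{Hard Thresholding Methods}
Projection onto $C$ keeps the $s$ entries of largest magnitude, so the algorithm is a relative of iterative hard thresholding. Global guarantees for that method assume a restricted isometry property \citep{blumensath}, or enlarge $s$ by a power of the restricted condition number \citep{jain,axiotis}. Stochastic and online variants inherit conditions of this kind \citep{nguyen,yangsun}, and often add variance reduction or growing batches \citep{li,zhou}. Without such conditions one has stationarity results \citep[e.g.,][]{olikier}. These say little about selection, because every least squares fit with $s$ nonzero coefficients is a local minimizer of \eqref{eq:problem}.

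\paragraph{Annealing}
\citet{hajek} characterized the cooling schedules under which a finite annealing chain finds a global minimum, in terms of the depths of the local minima. \citet{kushner} and \citet{gelfand} obtained global convergence for stochastic approximation with slowly decreasing, injected noise. The general tool for such questions is the large deviation theory of \citet{fw}, which \citet{azizian} applied to constant step SGD on smooth losses. Minibatch noise differs from injected noise in that it is large where the fit is poor. \citet{mori} and \citet{wojtowytsch} study how this helps SGD leave poor minima, and the same effect drives our positive results.

\section{The Penalty as an Inverse Temperature}
Let $Z_k=(X_k,Y_k)$ be the $k$th minibatch, with $X_k\in\R^{b\times p}$, and put $\tau_k=b\rho_k$. From a starting point $\beta_0\in C$, the algorithm of \citet{jiangxu} iterates
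\begin{equation}\label{eq:spd}
\theta_k=\argmin_\theta\;\frac1{2b}\|Y_k-X_k\theta\|^2+\frac{\rho_k}2\|\theta-\beta_{k-1}\|^2,\qquad\beta_k=P_C(\theta_k).
\end{equation}
Ties in the projection are broken by any fixed measurable rule, and we impose no stopping rule. In closed form, $\theta_k=\beta_{k-1}+g_{\tau_k}(\beta_{k-1};Z_k)/\tau_k$, where
\[
g_\tau(\beta;Z)=X^T(I+XX^T/\tau)^{-1}(Y-X\beta).
\]
We work with the following model.

\begin{assumption}\label{as:model}
The observations are i.i.d., with $x\sim N(0,\Sigma)$ and $y=x^T\theta_*+\varepsilon$. The matrix $\Sigma$ is positive definite, $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$.
\end{assumption}

In the \emph{finite-data setting}, each minibatch consists of $b$ of the first $n$ observations, drawn without replacement and independently of earlier batches. This is the setting of \citet{jiangxu}. In the \emph{online setting}, each minibatch consists of $b$ fresh observations.

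A \emph{support} is a set $S$ of $s$ indices, and $\R^S$ is the space of vectors that vanish outside $S$. The algorithm \emph{selects} $S$ if $\supp\beta_k=S$ for all large $k$. Let $m_S$ minimize $\E(y-x^Tm)^2$ over $m\in\R^S$, let $v_S$ be the minimum value, and define
\[
V_S(\theta)=\frac1{v_S}\sum_{j\in S}(\theta_j-m_{S,j})^2,\qquad\Delta_S=\frac1{v_S}\min_{j\in S}m_{S,j}^2 .
\]

\paragraph{Intuition}
While the support is $S$, the iterates fluctuate around $m_S$. They reach a point $\beta\in\R^S$ with probability about $\exp\{-\tau V_S(\beta)\}$. The function $V_S$ is isotropic whatever the correlations, because the restoring force and the noise covariance are both proportional to $\Sigma_{SS}$. Once a coordinate is near zero, another can replace it. Leaving $S$ in this way therefore takes about $\exp(\tau\Delta_S)$ iterations.

With online data there is a second route. One extreme minibatch can insert a new coordinate before any old one has reached zero. A step from $\beta$ to $\theta$ has probability about $\exp\{-\tau J(\beta,\theta)\}$, where
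\begin{equation}\label{eq:J}
J(\beta,\theta)=\frac{\mu+\sqrt{\mu^2+\sigma^2w^T\Sigma^{-1}w}}{\sigma^2},\qquad w=\theta-\beta,\quad\mu=\ip{w}{\theta-\theta_*}.
\end{equation}
The support can change only if $\theta$ lies in $D_S=\{\theta:\min_{j\in S}|\theta_j|\le\max_{l\notin S}|\theta_l|\}$. We accordingly define the \emph{depth} of $S$ by
\[
\Gamma_S=\begin{cases}\Delta_S&\text{for finite data},\\[2pt]
\inf\{V_S(\beta)+J(\beta,\theta):\beta\in\R^S,\ \theta\in D_S\}&\text{online}.\end{cases}
\]

\paragraph{Contrast to Prior Work}
In classical annealing the energy is the objective itself, so sufficiently slow cooling favors the global minimizer. Here the depth of a support is governed by its weakest coefficient, and the best subset need not be the deepest. The dynamics are also discontinuous where supports meet, so results for smooth losses do not apply. We prove the estimates we need directly.

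\section{Theoretical Analysis}
We allow a broad class of schedules, which includes $\rho_1k^\gamma$ for $0<\gamma\le1$, logarithmic schedules, and their staircase versions.

\begin{assumption}\label{as:schedule}
The sequence $\rho_k>0$ is nondecreasing, $\rho_k\to\infty$, $\sum_k1/\rho_k=\infty$, and $\sup_k\rho_{k+1}/\rho_k<\infty$.
\end{assumption}

The schedule and batch size enter through one number in $[0,\infty]$ and its reciprocal,
\[
\ell=\liminf_{k\to\infty}\frac{b\rho_k}{\log k},\qquad\kappa=1/\ell .
\]
Assumptions \ref{as:model} and \ref{as:schedule} are in force throughout, and $p$, $s$ and $b$ are fixed. Each result holds for every starting point, and in both settings unless one is named. \emph{For finite data, each result is asserted for almost every data sequence and all $n\ge n_0$, with probabilities referring to the subsampling.} The number $n_0$ may depend on the model, the schedule and the data sequence, but not on the starting point.

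We first show that the two notions of depth are comparable for every design.

\begin{proposition}\label{prop:depth}
In the online setting, $\frac23\Delta_S\le\Gamma_S\le\Delta_S$. If $S_*=\supp\theta_*$ has $s$ elements, then also $\Gamma_{S_*}\le\frac23\Delta_{S_*}+\frac12\min_{l\notin S_*}(\Sigma^{-1})_{ll}$.
\end{proposition}

Our first theorem identifies the supports that can be selected. It does not require $\theta_*$ to be sparse.

\begin{theorem}\label{thm:limits}
Let $S$ be a support.

(a) If $\Gamma_S>\kappa$, then $S$ is selected with positive probability.

(b) If $\Gamma_S<\kappa$, then $S$ is selected with probability zero.

(c) For finite data, if $\rho_k/\log k\to\infty$, then every support is selected with positive probability.
\end{theorem}

Part (c) shows that the almost sure convergence theorem of \citet{jiangxu} fails under a sparsity constraint, even when $\Sigma=I$. The failure probability may be small, so this does not conflict with their experiments.

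To obtain global convergence, we must bound the cost of reaching a target support $S_0$ from anywhere. Define
\[
H(S_0)=\max_S\;\frac1{v_S}\sum_{j\in S\setminus S_0}m_{S,j}^2 .
\]

\begin{theorem}\label{thm:global}
If $H(S_0)<\kappa<\Gamma_{S_0}$, then $S_0$ is selected almost surely.
\end{theorem}

Now let $\theta_*\in C$, write $S_*=\supp\theta_*$, and let $\lambda_{2s}(\Sigma)$ be the minimum of $u^T\Sigma u$ over unit vectors with at most $2s$ nonzero entries. Every support satisfies
\begin{equation}\label{eq:key}
v_S=\sigma^2+(m_S-\theta_*)^T\Sigma(m_S-\theta_*)>\lambda_{2s}(\Sigma)\sum_{j\in S\setminus S_*}m_{S,j}^2 .
\end{equation}
Large spurious coefficients thus force large residuals, and those residuals supply the noise that removes them. When $|S_*|=s$ this gives $H(S_*)<1/\lambda_{2s}(\Sigma)$, however strong the signal.

For fixed $\sigma$ and $\lambda,a>0$, let $\mathcal P(\lambda,a)$ be the class of models with
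\[
\lambda_{2s}(\Sigma)\ge\lambda,\qquad\|\theta_*\|_0=s,\qquad\min_{j\in S_*}|\theta_{*,j}|>a .
\]
Our main result characterizes the schedules that succeed on this class.

\begin{theorem}\label{thm:window}
Let $c_0=1$ for finite data and $c_0=3/2$ online. The algorithm selects $S_*$ almost surely for every model in $\mathcal P(\lambda,a)$ if and only if
\[
\frac{c_0\sigma^2}{a^2}\;\le\;\liminf_{k\to\infty}\frac{b\rho_k}{\log k}\;\le\;\lambda .
\]
\end{theorem}

In particular, the explicit schedule $\rho_k=(\lambda/b)\log(k+1)$ succeeds on the class whenever any schedule does. If $\lambda a^2<c_0\sigma^2$, then none does, whatever the batch size and however many observations are available. Table \ref{tab} summarizes the regimes for a single model.

\begin{table}[htbp]
\centering
\caption{Selection regimes for a model with $|S_*|=s$}\label{tab}
\begin{tabular}{ll}
\toprule
Schedule&Outcome\\\midrule
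$\ell<1/\Gamma_{S_*}$&$S_*$ is selected with probability zero\\
$1/\Gamma_{S_*}<\ell<1/H(S_*)$&$S_*$ is selected almost surely\\
$\ell>1/\max_{S\ne S_*}\Gamma_S$&a wrong support is selected with positive probability\\
\bottomrule
\end{tabular}
\end{table}

Logarithmic schedules are far from satisfying the usual condition $\sum_k\rho_k^{-2}<\infty$. They nevertheless give accurate estimates, and online they lose no statistical efficiency.

\begin{theorem}\label{thm:rates}
Suppose that $|S_*|=s$ and $H(S_*)<\kappa<\Gamma_{S_*}$.

(a) The iterates $\beta_k$ converge in probability to the global minimizer of \eqref{eq:problem} for finite data, and to $\theta_*$ online.

(b) Online, if $b\rho_k/\log k\to\ell$, then
\[
\Prob(\supp\beta_i\ne S_*\text{ for some }i>k)=k^{\,1-\ell\,\Gamma_{S_*}+o(1)},
\]
and the average $\bar\beta_k=k^{-1}\sum_{i<k}\beta_i$ satisfies
\[
\sqrt{bk}\,(\bar\beta_k-\theta_*)_{S_*}\;\Rightarrow\;N\big(0,\sigma^2\Sigma_{S_*S_*}^{-1}\big).
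\]
\end{theorem}

The limit law is that of least squares computed from the same $bk$ observations with $S_*$ known. Finally, the sparsity level need not be specified exactly.

\begin{theorem}\label{thm:over}
Suppose that $\lambda_{2s}(\Sigma)\ge\lambda$ and that $\theta_*$ has $s_*\in\{1,\dots,s\}$ nonzero entries, all larger than $a$ in magnitude. If $2\sigma^2/a^2\le\ell\le\lambda s/s_*$, then almost surely $S_*\subset\supp\beta_k$ for all large $k$.
\end{theorem}

Spare coordinates therefore compensate for a weak signal. The sufficient ratio $s/s_*\ge2\sigma^2/(\lambda a^2)$ does not involve the largest eigenvalue of $\Sigma$.

\paragraph{Novelty of Theoretical Devices}
Exponential supermartingales and changes of measure are standard in large deviation theory. Our contribution is to identify $V_S$ and $J$, for which the two methods give matching bounds, and to pass between supports at negligible cost without describing the dynamics where they meet. The implicit update matters in the online setting. For an explicit gradient step, the calculation leading to \eqref{eq:J} gives the same formula with $\mu=\ip{w}{\beta-\theta_*}$. Inserting a null covariate $l$ at level $t$ then costs only $t\sqrt{(\Sigma^{-1})_{ll}}/\sigma$, which can be arbitrarily small within $\mathcal P(\lambda,a)$. For the implicit step it costs at least $2t^2/\sigma^2$ under every design. This is the source of the constant $3/2$, and it is one precise form of the stability that \citet{jiangxu} attribute to implicit updates.

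\section{Illustrative Examples}
The following examples are analytical consequences of Section 4.

\paragraph{One Correlated Pair}
Let $\theta_*$ have its first $s$ entries equal to $a$ and the rest zero. Let $\Sigma$ be the identity, except that covariates $s$ and $s+1$ have correlation $r\in(0,1)$. For $S=\{1,\dots,s-1,s+1\}$,
\[
H(S_*)=\Delta_S=\frac{r^2a^2}{\sigma^2+(1-r^2)a^2}.
\]
For finite data, $S_*$ is therefore selected almost surely if $\sigma^2/a^2<\ell<(\sigma^2/a^2+1-r^2)/r^2$, and this fails outside the closure of that interval. With $r=0.9$ and $a=\sigma$, the window is approximately $1<\ell<1.47$.

\paragraph{A Model That Defeats Every Schedule}
Let $s\ge2$, and let all covariates have unit variance and common correlation $r\in(0,1)$. Take $\theta_*=(1,t,\dots,t,0,\dots,0)$ with $s$ nonzero entries and $0<t<1$. For $S=\{2,\dots,s+1\}$, each coefficient of $m_S$ on $S$ is at least $r/\{1+(s-1)r\}$, and $v_S\le1+\sigma^2$. Since $\Gamma_{S_*}\le t^2/\sigma^2$, we have $\Gamma_S>\Gamma_{S_*}$ for small $t$. Every schedule then has $\kappa<\Gamma_S$ or $\kappa>\Gamma_{S_*}$, so none selects $S_*$ almost surely. This happens for designs arbitrarily close to the identity.

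\section{Discussion}
Under a sparsity constraint, the penalty schedule determines which model the stochastic proximal distance algorithm selects. We have characterized the successful schedules over a natural class of Gaussian regression models. They are logarithmic, and the batch size enters only through $b\rho_k$.

The results have several limits. They are asymptotic for fixed $p$ and $s$. We do not quantify $n_0$, and we make no claim that the support is found in time polynomial in $p$. Theorem \ref{thm:window} is exact over a class, and its necessity proof uses covariates of large variance. For a single model, Theorems \ref{thm:limits} and \ref{thm:global} can leave a gap between $\max_{S\ne S_*}\Gamma_S$ and $H(S_*)$. Closing it appears to require the cost of motion along the faces where supports meet. Finally, the constants rely on Gaussianity. It would be interesting to find the corresponding windows for logistic regression and for rank constraints.

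\begin{thebibliography}{99}\small
\bibitem[Axiotis and Sviridenko(2022)]{axiotis} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. \emph{ICML}, 2022.
\bibitem[Azizian et~al.(2024)]{azizian} W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{ICML}, 2024.
\bibitem[Blumensath and Davies(2009)]{blumensath} T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem[Freidlin and Wentzell(2012)]{fw} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.
\bibitem[Gelfand and Mitter(1991)]{gelfand} S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\R^d$. \emph{SIAM J. Control Optim.}, 29, 1991.
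\bibitem[Hajek(1988)]{hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13, 1988.
\bibitem[Hassibi et~al.(1996)]{hassibi} B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 44, 1996.
\bibitem[Hoeffding(1961)]{hoeffding} W. Hoeffding. The strong law of large numbers for $U$-statistics. Mimeo Series 302, University of North Carolina, 1961.
\bibitem[Jain et~al.(2014)]{jain} P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
\bibitem[Jiang and Xu(2022)]{jiangxu} H. Jiang and J. Xu. The stochastic proximal distance algorithm. arXiv:2210.12277, 2022.
\bibitem[Keys et~al.(2019)]{keys} K. L. Keys, H. Zhou, and K. Lange. Proximal distance algorithms: theory and practice. \emph{JMLR}, 20, 2019.
\bibitem[Kushner(1987)]{kushner} H. J. Kushner. Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo. \emph{SIAM J. Appl. Math.}, 47, 1987.
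\bibitem[Landeros et~al.(2022)]{landeros} A. Landeros, O. H. Madrid Padilla, H. Zhou, and K. Lange. Extensions to the proximal distance method of constrained optimization. \emph{JMLR}, 23, 2022.
\bibitem[Li et~al.(2016)]{li} X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. \emph{ICML}, 2016.
\bibitem[Mori et~al.(2022)]{mori} T. Mori, L. Ziyin, K. Liu, and M. Ueda. Power-law escape rate of SGD. \emph{ICML}, 2022.
\bibitem[Nguyen et~al.(2017)]{nguyen} N. Nguyen, D. Needell, and T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem[Olikier and Waldspurger(2024)]{olikier} G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530, 2024.
\bibitem[Polyak and Juditsky(1992)]{polyak} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
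\bibitem[Wojtowytsch(2023)]{wojtowytsch} S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: discrete time analysis. \emph{J. Nonlinear Sci.}, 33, 2023.
\bibitem[Yang and Sun(2026)]{yangsun} S. Yang and Q. Sun. Online generalized sparse regression: how does overparametrization help? arXiv:2608.17466, 2026.
\bibitem[Zhou et~al.(2018)]{zhou} P. Zhou, X. Yuan, and J. Feng. Efficient stochastic gradient hard thresholding. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs of Theoretical Results}
When discussing one step, we write $\theta=\beta+w$ with $w=g_\tau(\beta;Z)/\tau$. The step is characterized by
\begin{equation}\label{eq:opt}
\tau w=X^Tr,\qquad r=Y-X\theta .
\end{equation}
The positive constants $c$ and $K$ may change between statements. Neighborhoods and open subsets of $C$ are relative to $C$. Every point of $C$ close enough to $\beta\in C$ has support containing $\supp\beta$.

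\subsection{Proof of Proposition \ref{prop:depth}}
An online batch has density proportional to $e^{-\mathcal I(Z)}$, where
\[
\mathcal I(Z)=\tfrac12\tr(X\Sigma^{-1}X^T)+\|Y-X\theta_*\|^2/(2\sigma^2).
\]
Part (a) of the next lemma is an energy inequality of the type used in adaptive filtering \citep{hassibi}.

\begin{lemma}\label{lem:step}
(a) For every $m\in\R^p$,
\[
\|\theta-m\|^2+\|w\|^2-\|\beta-m\|^2=2\ip{w}{\theta-m}=\frac2\tau\ip{r}{Y-Xm-r}\le\frac{\|Y-Xm\|^2}{2\tau}.
\]
(b) The minimum of $\mathcal I(Z)$ over batches that send $\beta$ to $\theta$ is $\tau J(\beta,\theta)$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:opt} by maximizing the quadratic in $r$. In (b), if $w=0$, take $Z=0$. Otherwise $r\ne0$. Put $t=\|r\|^2$ and $\hat r=r/\sqrt t$. Then $X^T\hat r=\tau w/\sqrt t$ and $\ip{\hat r}{Y-X\theta_*}=(t+\tau\mu)/\sqrt t$, so
\[
\mathcal I(Z)\ge\frac{\tau^2w^T\Sigma^{-1}w}{2t}+\frac{(t+\tau\mu)^2}{2\sigma^2t}.
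\]
For any $t>0$ and unit vector $\hat r$, equality holds when $X=\tau\hat rw^T/\sqrt t$ and $Y=X\theta+\sqrt t\,\hat r$. Minimizing over $t$ gives \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:depth}]
The Cauchy--Schwarz inequality in each row gives $\|Y-Xm_S\|^2\le2v_S\mathcal I(Z)$. By Lemma \ref{lem:step}, for $\beta\in\R^S$,
\[
v_S\{V_S(\beta)+J(\beta,\theta)\}\ge\|\theta-m_S\|^2+\|w\|^2 .
\]
If $\theta\in D_S$, choose $j\in S$ and $l\notin S$ with $|\theta_j|\le|\theta_l|=t$. The right side is at least $(|m_{S,j}|-t)_+^2+2t^2\ge\frac23m_{S,j}^2$. This proves the lower bound. For $\Gamma_S\le\Delta_S$, let $\beta=\theta$ be $m_S$ with its smallest coordinate in $S$ set to zero.

For the last bound, let $\theta_{*,j}$ be the nonzero entry of smallest magnitude, and put $t=|\theta_{*,j}|/3$. Obtain $\beta$ from $\theta_*$ by dividing entry $j$ by three, and put $\theta=\beta+te_l$ with $l\notin S_*$. Then $V_{S_*}(\beta)=4t^2/\sigma^2$ and $\mu=t^2$, so $J\le2t^2/\sigma^2+(\Sigma^{-1})_{ll}/2$.
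\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}
We first develop the estimates used in all remaining proofs. Let $P_n$ be the law of a finite-data batch given the data, and let $P_\infty$ be the law of an online batch. The strong law for $U$-statistics \citep{hoeffding} states that $P_nf\to P_\infty f$ almost surely for each $P_\infty$-integrable $f$. Hence, for almost every data sequence, $P_n\to P_\infty$ weakly, and $P_n\Phi\to P_\infty\Phi<\infty$ for each of the countably many functions
\[
\Phi=1+\|Z\|^2,\qquad\Phi=\exp\{\alpha\|Y-Xm_S\|^2/(2v_S)\},\quad\alpha\in(0,1)\cap\mathbb Q .
\]
Fix such a sequence. Generalized dominated convergence gives the following principle.

\begin{quote}
$(*)$ If $f_i\to f$ locally uniformly, $f$ is continuous, $|f_i|\le K\Phi$, and $n_i\to\infty$ (with $n_i=\infty$ allowed), then $P_{n_i}f_i\to P_\infty f$.
\end{quote}

Below, ``for large $n$'' means $n=\infty$ in the online setting.

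\paragraph{Staying in a Well}

\begin{lemma}\label{lem:drift}
(a) There are $B,c>0$ such that, for large $n$ and all $j<k$,
\[
\E(\|\beta_k\|^2\mid\beta_j)\le B+\|\beta_j\|^2\exp\Big(-c\sum_{j<i\le k}1/\tau_i\Big).
\]
(b) Let $V=V_S$ and $C_0=\R^S$. Alternatively, if $\theta_*\in C$, let $V(\theta)=\|\theta-\theta_*\|^2/\sigma^2$ and $C_0=C$. Given a rational $\alpha\in(0,1)$ and $0<\epsilon<h$, there are $K,c>0$ such that, for large $n$ and $\tau$ and all $\beta\in C_0$,
\begin{equation}\label{eq:drift}
\E\,e^{\alpha\tau\{V(\theta)-V(\beta)\}}\le\begin{cases}K&\text{if }V(\beta)\le h,\\e^{-c}&\text{if }\epsilon\le V(\beta)\le h.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
(a) Hard thresholding does not increase the norm. Lemma \ref{lem:step}(a) with $m=0$ therefore gives $\|P_C(\theta)\|^2\le\|\beta\|^2+(\|Y\|^2-\|r\|^2)/\tau$. For $\tau\ge\tau_1$,
\[
\|r\|^2\ge(1+\|X\|^2/\tau_1)^{-2}\|Y-X\beta\|^2 .
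\]
The $P_\infty$-mean of the right side is a positive definite quadratic form in $(1,\beta)$. By $(*)$, the coefficients of its $P_n$-mean converge to those of this form. Thus $\E\|P_C(\theta)\|^2\le(1-c/\tau)\|\beta\|^2+K/\tau$ for large $n$, where we may take $c\le\tau_1$. Iterating proves (a) with $B=K/c$.

(b) Let $(m,v)$ be $(m_S,v_S)$ or $(\theta_*,\sigma^2)$ in the two cases, and put $\delta=\beta-m$ and $\zeta=Y-Xm$. By Lemma \ref{lem:step}(a), the integrand is at most $\exp\{\alpha\|\zeta\|^2/(2v)\}$. This gives the first bound. As $\tau\to\infty$, the integrand converges to $\exp\{2\alpha\ip{X\delta}{\zeta-X\delta}/v\}$, locally uniformly in $(Z,\delta)$. Under $P_\infty$, the vector $\zeta\sim N(0,vI)$ is independent of $X\delta$. The limit therefore has mean
\[
\E\exp\{-2\alpha(1-\alpha)\|X\delta\|^2/v\},
\]
which is less than one for $\delta\ne0$. The second bound follows from $(*)$ and compactness of $\{\beta\in C_0:\epsilon\le V(\beta)\le h\}$.
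\end{proof}

\begin{lemma}\label{lem:trap}
Let $C_0\subset C$, $D\subset\R^p$ and $V\ge0$ be such that $\theta\notin D$ implies $P_C(\theta)\in C_0$ and $V(P_C(\theta))\le V(\theta)$. Fix $\alpha>0$ and $0<\epsilon<h$. Suppose that, for large $\tau$ and all $\beta\in C_0$ with $V(\beta)\le h$, both \eqref{eq:drift} and
\begin{equation}\label{eq:jump}
\Prob(\theta\in D)\le Ke^{-\alpha\tau\{h+\epsilon-V(\beta)\}}
\end{equation}
hold. Then there is $K'$ such that, for large $j$ and any $\beta_j\in C_0$ with $V(\beta_j)\le\epsilon$,
\[
\Prob(\theta_k\in D\text{ for some }k>j\mid\beta_j)\le K'\sum_{k>j}e^{-\alpha(h-\epsilon)\tau_k}.
\]
\end{lemma}

\begin{proof}
Assume $K\ge1$ and $\tau_j\ge1$. Let $N$ be the first $i>j$ with $\theta_i\in D$ or $V(\beta_i)>h$. For fixed $k>j$ and $i\ge k-1$, define
\[
A_i=\{N>i,\ V(\beta_{k-1})\le\epsilon,\ V(\beta_l)>\epsilon\text{ for }k\le l\le i\}.
\]
Decompose according to the last visit to $\{V\le\epsilon\}$ before $N$. It then suffices to bound $\sum_{i\ge k}\Prob(A_{i-1},N=i)$ by $K'e^{-t(h-\epsilon)}$, where $t=\alpha\tau_k$.

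Put $u_i=\E(e^{tV(\beta_i)};A_i)$ and $\bar u_i=\E(e^{tV(\theta_i)};A_{i-1})$. By \eqref{eq:drift} and Jensen's inequality,
\[
u_{k-1}\le e^{t\epsilon},\qquad\bar u_k\le Ke^{t\epsilon},\qquad\bar u_i\le e^{-c\tau_k/\tau_i}u_{i-1}\quad(i>k).
\]
Moreover, $u_i+e^{th}\Prob(A_{i-1},N=i,\theta_i\notin D)\le\bar u_i$. Telescoping gives
\[
\sum_{i\ge k}\Prob(A_{i-1},N=i,\theta_i\notin D)\le Ke^{-t(h-\epsilon)}.
\]
On $A_{i-1}$ we have $V(\beta_{i-1})\le h$. Since $\tau_i\ge\tau_k\ge1$, \eqref{eq:jump} gives
\[
\Prob(A_{i-1},\theta_i\in D)\le Ke^{-th-\alpha\epsilon\tau_i}u_{i-1}\le K^2e^{-t(h-\epsilon)}\exp\{-\alpha\epsilon\tau_i-c(i-k-1)_+/\tau_i\}.
\]
The last factor is at most $\exp\{-2\sqrt{\alpha\epsilon c(i-k-1)_+}\}$, whose sum over $i\ge k$ is finite and independent of $k$.
\end{proof}

\begin{lemma}\label{lem:well}
If $0<\Gamma<\Gamma_S$, there is an open neighborhood $U_S$ of $m_S$ such that, for large $n$, all sufficiently large $j$, and $\beta_j\in U_S$,
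\[
\Prob(\supp\beta_k\ne S\text{ for some }k>j\mid\beta_j)\le K'\sum_{k>j}e^{-\Gamma\tau_k}.
\]
If $\Gamma>\kappa$, the right side tends to zero as $j\to\infty$.
\end{lemma}

\begin{proof}
Choose a rational $\alpha<1$ and $\epsilon>0$ with $\alpha(\Gamma_S-2\epsilon)\ge\Gamma$. Apply Lemma \ref{lem:trap} with $V=V_S$, $C_0=\R^S$, $D=D_S$ and $h=\Gamma_S-\epsilon$. Set $U_S=\{\beta\in\R^S:V_S(\beta)<\epsilon\}$, which is open in $C$ because $\epsilon<\Delta_S$.

Only \eqref{eq:jump} remains to be checked. Online, $\theta\in D_S$ implies $\mathcal I(Z)\ge\tau\{\Gamma_S-V_S(\beta)\}$ by Lemma \ref{lem:step}(b). Since $\E e^{\alpha\mathcal I(Z)}<\infty$, Markov's inequality applies. For finite data, $V_S(\beta)\le\Delta_S-\epsilon$ keeps the coordinates in $S$ away from zero, while $\|w\|=O(1/\tau)$ for fixed $n$. The probability in \eqref{eq:jump} is then zero for large $\tau$.

If $\Gamma>\kappa$, then $e^{-\Gamma\tau_k}\le k^{-1-c}$ for some $c>0$ and all large $k$.
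\end{proof}

\paragraph{Moving Between Wells}
For $\beta,\beta'\in C$ and $\omega\ge0$, write $\beta\steer{\omega}\beta'$ if the following holds. For every $\eta>0$ and neighborhood $U'$ of $\beta'$, there are a neighborhood $U$ of $\beta$ and $T<\infty$ such that, for large $n$ and all large $k$, some deterministic $k'\ge k$ satisfies
\[
\sum_{k<i\le k'}1/\tau_i\le T,\qquad\inf_{\tilde\beta\in U}\Prob(\beta_{k'}\in U'\mid\beta_k=\tilde\beta)\ge e^{-(\omega+\eta)\tau_{k'}}.
\]
We call $\omega$ the cost of the move. Costs add under concatenation, by the Markov property and monotonicity of $\tau_k$. A move that is possible at every cost above $\omega$ is possible at cost $\omega$.

\begin{lemma}\label{lem:moves}
(a) For each $R$ there is $L_R$ such that $\beta\steer{L_Rd}\beta'$ whenever $\beta$ and $\beta'$ are joined by a path of length $d$ in $C\cap\{\|\cdot\|\le R\}$. The required size of $n$ does not depend on the path or on the neighborhoods.

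(b) Let $\varphi(t)=m_S+e^{\pm t\Sigma_{SS}}\delta$, $0\le t\le T$, be a path in $\R^S$ along which no coordinate in $S$ vanishes. Then $\varphi(0)\steer{\omega}\varphi(T)$, with $\omega=0$ for the minus sign and $\omega=V_S(\varphi(T))-V_S(\varphi(0))$ for the plus sign.

(c) For every $\beta\in\R^S$, we have $\beta\steer{0}m_S$ and $m_S\steer{V_S(\beta)}\beta$.

(d) Online, $\beta\steer{J(\beta,\theta)}P_C(\theta)$ whenever $\beta\in C$ and the projection of $\theta$ is unique.
\end{lemma}

\begin{proof}
(a) Let $\varrho=\sup_k\tau_{k+1}/\tau_k$. For any $\beta$ and $u$, the open set $\{Z:\|X^T(Y-X\beta)-u\|<1/2\}$ is nonempty, so it has positive $P_\infty$-measure. By compactness and weak convergence, there is $c_1\in(0,1)$ such that, for large $n$ and $\tau$,
\begin{equation}\label{eq:force}
P_n(\|g_\tau(\beta;Z)-u\|<1)\ge c_1\qquad\text{whenever }\|\beta\|\le R+1,\ \|u\|\le1+2\varrho .
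\end{equation}
A starting point within a small distance $\eta_1$ of $\beta$ is joined to $\beta$ by a segment in $C$. Let $k'$ be the first index with $\sum_{k<i\le k'}1/\tau_i\ge d+\eta_1$. Along the segment and the given path, choose points $\varphi_k=\beta_k,\dots,\varphi_{k'}=\beta'$ with $\|\varphi_i-\varphi_{i-1}\|\le1/\tau_i$.

Suppose $\|\beta_{i-1}-\varphi_{i-1}\|\le2/\tau_{i-1}$. Applying \eqref{eq:force} with $u=\tau_i(\varphi_i-\beta_{i-1})$ gives $\|\theta_i-\varphi_i\|\le1/\tau_i$ with conditional probability at least $c_1$. Since $\varphi_i\in C$, this implies $\|\beta_i-\varphi_i\|\le2/\tau_i$. There are at most $(d+\eta_1)\tau_{k'}+1$ steps, so we may take $L_R=\log(1/c_1)$.

(b) Put $u_t=X(\varphi(t)-m_S)$ and $\zeta=Y-Xm_S$. Let $q_t=1$ for the minus sign, and
\[
q_t(Z)=\exp\{2\ip{u_t}{\zeta-u_t}/v_S\}
\]
for the plus sign. In the latter case $q_tP_\infty$ is a Gaussian law under which $X_S$ has its original distribution and $\zeta\mid X_S\sim N(2u_t,v_SI)$. For either sign and $\beta\in\R^S$, the mean of $X_S^T(Y-X\beta)$ under $q_tP_\infty$ is
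\begin{equation}\label{eq:mean}
b\{\varphi'(t)-\Sigma_{SS}(\beta-\varphi(t))\}.
\end{equation}
The relative entropy of $q_tP_\infty$ with respect to $P_\infty$ is $b\psi(t)$. Here $\psi=0$ for the minus sign, and for the plus sign
\[
\psi(t)=\frac{2\E\|u_t\|^2}{bv_S}=\frac d{dt}V_S(\varphi(t))\ge0 .
\]

Fix $\eta_1>0$. Let $\chi$ be a continuous, compactly supported function with values in $[0,1]$, equal to one on a large ball. Let $Q_t$ be the probability measure proportional to $\chi q_tP_n$. Choose the ball large, and then $n$ and $\tau$ large. By uniform integrability of the Gaussian family and by $(*)$, the $Q_t$-mean of $g_\tau(\beta;Z)_S$ is within $\eta_1$ of \eqref{eq:mean}, and $\mathrm{KL}(Q_t\,\|\,P_n)\le b\psi(t)+\eta_1$. Both bounds are uniform over $t\in[0,T]$ and $\beta\in\R^S$ with $\|\beta-\varphi(t)\|\le1$.

Set $t_i=\sum_{k<j\le i}b/\tau_j$, and let $k'$ be the last index with $t_{k'}\le T$. Let $Q$ draw the batches $Z_i$, $k<i\le k'$, independently from $Q_{t_{i-1}}$. These batches are bounded. Hence, while the error $d_i=\beta_i-\varphi(t_i)$ stays below a small fixed radius, the projection simply deletes the coordinates outside $S$. Until that radius is exceeded,
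\[
d_i=(I-b\Sigma_{SS}/\tau_i)d_{i-1}+(\xi_i+\iota_i)/\tau_i,
\]
where the $\xi_i$ are bounded martingale differences and $\|\iota_i\|\le\eta_1+O(1/\tau_i)$. We have $\sum_{k<i\le k'}\tau_i^{-2}\le T/\tau_k\to0$. Doob's inequality and the discrete Gronwall inequality therefore bound the stopped errors by $K(\|d_k\|+\eta_1)$ with $Q$-probability $1-o(1)$, where $K$ depends only on $T$ and $\Sigma$.

For small $U$ and $\eta_1$, the event $E=\{\beta_{k'}\in U'\}$ thus has $Q(E)=1-o(1)$, uniformly over $\beta_k\in U$. Also,
\[
\mathrm{KL}(Q\,\|\,\Prob)\le\tau_{k'}\sum_{k<i\le k'}\frac{b\psi(t_{i-1})+\eta_1}{\tau_i}\le\tau_{k'}\{\omega+\eta_1T+o(1)\}.
\]
The entropy inequality $Q(E)\log\{1/\Prob(E)\}\le\mathrm{KL}(Q\,\|\,\Prob)+\log2$ proves (b).

(c) Choose $\tilde\beta\in\R^S$ near $\beta$ with $s$ nonzero entries. Follow $\varphi(t)=m_S+e^{-t\Sigma_{SS}}(\tilde\beta-m_S)$ until a time $T$ when it is near $m_S$. Each coordinate in $S$ is analytic and nonzero at $t=0$, so it has finitely many zeros in $[0,T]$. Use (a) on short intervals around these zeros and on the segments $[\beta,\tilde\beta]$ and $[\varphi(T),m_S]$. Use (b) on the rest. The total length handled by (a) can be made arbitrarily small, with $R$ fixed. Traversing the path forward gives the first claim, and traversing it backward gives the second.

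(d) The step is a continuous function of $(\beta,Z/\sqrt\tau)$ that does not otherwise involve $\tau$. By Lemma \ref{lem:step}(b), some value $W$ of $Z/\sqrt\tau$ with $\mathcal I(W)=J(\beta,\theta)$ sends $\beta$ to $\theta$. The density of $Z/\sqrt\tau$ is proportional to $e^{-\tau\mathcal I}$. Any fixed ball around $W$ thus has probability at least $e^{-\tau\{\mathcal I(W)+\eta\}}$ for large $\tau$. Finally, $P_C$ is continuous at $\theta$.
\end{proof}

\begin{lemma}\label{lem:visit}
Let $U\subset C$ be open, and suppose that every point of $C$ can be moved to some point of $U$ at cost at most $\omega$. Fix $\eta,\kappa'>0$. For large $n$, every $M>0$, and all sufficiently large $N$ with $\tau_N\le(\log N)/\kappa'$,
\begin{equation}\label{eq:visit}
\Prob(\beta_k\notin U\text{ for all }N/2\le k\le N)\le N^{-M}+\exp\{-N^{1-\eta}e^{-(\omega+\eta)\tau_N}\}.
\end{equation}
If $\omega<\kappa$, then $U$ is visited infinitely often almost surely.
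\end{lemma}

\begin{proof}
Let $\mathcal B=\{\beta\in C:\|\beta\|^2\le2(B+1)\}$, with $B$ from Lemma \ref{lem:drift}(a). Cover $\mathcal B$ by finitely many of the starting neighborhoods in the definition of a move. This gives a common $T$ with the following property. From any point of $\mathcal B$ at a large time $k\le N-T\tau_N-1$, the set $U$ is visited within $T\tau_N$ steps with probability at least $e^{-(\omega+\eta)\tau_N}$.

The interval $[N/2,N]$ contains at least $N/(5\log^3N)$ disjoint blocks of $2\lceil\log^3N\rceil$ steps. Suppose that a block starts with $\|\beta\|^2\le N^{M+2}$. By Lemma \ref{lem:drift}(a), the conditional second moment at its midpoint is at most $B+1$. The midpoint iterate therefore lies in $\mathcal B$ with probability at least $1/2$, and the block contains a visit to $U$ with conditional probability at least $\frac12e^{-(\omega+\eta)\tau_N}$. Since $\sup_k\E\|\beta_k\|^2<\infty$, the probability that some block starts with $\|\beta\|^2>N^{M+2}$ is at most $N^{-M}$ for large $N$. This proves \eqref{eq:visit}.

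If $\omega<\kappa$, choose $\kappa'<\kappa$ and $\eta$ with $\omega+\eta<(1-\eta)\kappa'$. Infinitely many $N$ satisfy $\tau_N\le(\log N)/\kappa'$, and the bound tends to zero along them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
(a) Take $U_S$ from Lemma \ref{lem:well} with $\kappa<\Gamma<\Gamma_S$. By Lemma \ref{lem:drift}(a), $\Prob(\beta_k\in\mathcal B)\ge1/2$ for large $k$. Every point of $\mathcal B$ is joined to $m_S$ by a path in $C$ through the origin. By Lemma \ref{lem:moves}(a) and compactness, $U_S$ is visited after time $k$ with positive probability. If $k$ is large enough, Lemma \ref{lem:well} shows that the support then remains $S$ with conditional probability at least $1/2$.

(b) Let $U=C\setminus\R^S$, and fix $\omega\in(\Gamma_S,\kappa)$. Points of $U$ move to themselves at cost zero, and points of $\R^S$ move to $m_S$ at cost zero. By Lemma \ref{lem:visit}, it suffices to move $m_S$ into $U$ at cost $\omega$.

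For finite data, set the smallest coordinate of $m_S$ in $S$ to zero, at cost $\Delta_S$ by Lemma \ref{lem:moves}(c). Then add a small coordinate outside $S$ by Lemma \ref{lem:moves}(a). Online, choose $\beta\in\R^S$ and $\theta\in D_S$ with $V_S(\beta)+J(\beta,\theta)<\omega$. By continuity of $J$, we may assume that the entries of $\theta$ have distinct, nonzero magnitudes. Then $P_C(\theta)$ is unique and lies in $U$, so Lemma \ref{lem:moves}(c) and (d) apply.

(c) Let $\hat m_S$ be the least squares fit on $S$, and let $\hat\Sigma=n^{-1}\sum_{i\le n}x_ix_i^T$. Almost surely, for all $n\ge s$, the matrix $\hat\Sigma_{SS}$ is positive definite and $\hat m_S$ has $s$ nonzero entries. Also $\hat m_S\to m_S$.

Fix a large $n$. Put $V(\theta)=\sum_{j\in S}(\theta_j-\hat m_{S,j})^2$, and choose $0<2\epsilon=h<\min_{j\in S}\hat m_{S,j}^2$. For $\beta\in\R^S$ with $V(\beta)\le h$, the variable $\tau\{V(\theta)-V(\beta)\}$ is uniformly bounded, with mean
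\[
-2b(\beta-\hat m_S)^T\hat\Sigma(\beta-\hat m_S)+O(1/\tau).
\]
Expanding the exponential gives \eqref{eq:drift} for a sufficiently small $\alpha>0$. As before, $\Prob(\theta\in D_S)=0$ for large $\tau$. The series in Lemma \ref{lem:trap} converges because $\tau_k/\log k\to\infty$. We conclude as in (a). Although the target $\hat m_S$ depends on $n$, it stays bounded, so the uniformity in Lemma \ref{lem:moves}(a) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}
\begin{proof}
Any $\beta\in C$ lies in some $\R^S$. Obtain $\beta'$ from $m_S$ by deleting the coordinates outside $S_0$. Then $\beta'\in\R^S\cap\R^{S_0}$ and $V_S(\beta')\le H(S_0)$. Lemma \ref{lem:moves}(c) gives
\[
\beta\steer{0}m_S\steer{H(S_0)}\beta'\steer{0}m_{S_0}.
\]
Take $U_{S_0}$ from Lemma \ref{lem:well} with $\kappa<\Gamma<\Gamma_{S_0}$. By Lemma \ref{lem:visit}, it is almost surely visited after any given time $j$. Apply Lemma \ref{lem:well} at the first such visit, and let $j\to\infty$.
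\end{proof}

\subsection{Proof of Theorem \ref{thm:window}}
\begin{proof}
Suppose that the stated inequalities hold. By \eqref{eq:key} and Proposition \ref{prop:depth}, every model in the class satisfies
\[
H(S_*)<1/\lambda\le\kappa\le a^2/(c_0\sigma^2)<\Gamma_{S_*}.
\]
Theorem \ref{thm:global} gives sufficiency.

Suppose next that $\kappa>a^2/(c_0\sigma^2)$. Take $\Sigma$ to be a large multiple of the identity, and take the nonzero entries of $\theta_*$ slightly larger than $a$. Then $\Gamma_{S_*}<\kappa$, by definition for finite data and by Proposition \ref{prop:depth} online. By Theorem \ref{thm:limits}(b), $S_*$ is selected with probability zero.

Finally, suppose that $\kappa<1/\lambda$. For an integer $\nu\ge1$, consider the model in $\mathcal P(\lambda,a)$ given by
\[
\Sigma=\lambda(I+ff^T),\qquad f=\nu^2e_s+\nu e_{s+1},\qquad\theta_*=2a\{\nu^2(e_1+\dots+e_{s-1})+e_s\},
\]
and let $S=\{1,\dots,s-1,s+1\}$. We show that $\Gamma_S\to1/\lambda$ as $\nu\to\infty$. For large $\nu$, Theorem \ref{thm:limits}(a) then shows that this wrong support is selected with positive probability.

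The quantities $V_S$ and $J$ are unchanged when $(\beta,\theta,\theta_*,\sigma)$ is divided by $2a\nu$. After this rescaling, $\sigma\to0$, $\theta_{*,s}=1/\nu$, and $m_{S,j}=\theta_{*,j}=\nu$ for $j<s$. Moreover,
\[
m_{S,s+1}=\frac{\nu^2}{1+\nu^2}\to1,\qquad v_S=\sigma^2+\lambda\frac{1+\nu^2+\nu^4}{\nu^2(1+\nu^2)}\to\lambda,\qquad\Sigma^{-1}\to\frac{I-e_se_s^T}\lambda .
\]
Thus $\Delta_S\to1/\lambda$, which settles the finite-data case.

Online, it remains to prove $\liminf\Gamma_S\ge1/\lambda$. Choose pairs $(\beta,\theta)$ that attain $\Gamma_S$ up to $o(1)$, and put $u=\beta-\theta_*$. Then $J$ and $u$ are bounded. From \eqref{eq:J},
\[
\mu=\|w\|^2+\ip wu\le\sigma^2J/2,\qquad w^T\Sigma^{-1}w+2J\mu=\sigma^2J^2 .
\]
The first relation shows that $w$ is bounded. Pass to any subsequence along which $u$, $w$ and $J$ converge, and use the same letters for their limits. Then $u_s=0$. With $w'=w-w_se_s$, the two relations become
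\[
\|w\|^2+\ip{w'}u\le0,\qquad\|w'\|^2/\lambda+2J\{\|w\|^2+\ip{w'}u\}=0 .
\]
If $J=0$, they force $w'=0$ and then $w=0$. If $J>0$, the second gives
\[
2J\|w\|^2=-2J\ip{w'}u-\|w'\|^2/\lambda\le\lambda J^2\|u\|^2 .
\]
In both cases $2\|w\|^2\le\lambda J\|u\|^2$.

The first $s-1$ coordinates of $\theta$ diverge and the others stay bounded. The condition $\theta\in D_S$ therefore gives $|u_{s+1}+w_{s+1}|\le|w_l|$ in the limit, for some $l\notin S$. Hence $u_{s+1}^2\le2\|w\|^2\le\lambda J\|u\|^2$. Along the subsequence,
\[
\lambda\Gamma_S\to\|u-e_{s+1}\|^2+\lambda J\ge1-2u_{s+1}+2\sqrt{\lambda J}\,\|u\|\ge1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}
\begin{proof}
Write $S=S_*$. By Theorem \ref{thm:global}, the support equals $S$ from some almost surely finite time onward.

(a) Let $\hat\theta$ be $\theta_*$ online, and the least squares fit on $S$ for finite data. In the latter case $\hat\theta$ is the unique global minimizer of \eqref{eq:problem} for large $n$. Indeed, the empirical residual variance on each support $S'$ converges to $v_{S'}$, and $v_{S'}>\sigma^2$ for $S'\ne S$.

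Once the support is fixed, $\delta_k=(\beta_k-\hat\theta)_S$ obeys
\begin{equation}\label{eq:linear}
\delta_k=(I-G_k/\tau_k)\delta_{k-1}+\xi_k/\tau_k,
\end{equation}
where, with $(X,Y)=Z_k$,
\[
G_k=X_S^T(I+XX^T/\tau_k)^{-1}X_S,\qquad\xi_k=X_S^T(I+XX^T/\tau_k)^{-1}(Y-X\hat\theta).
\]
We have $0\preceq G_k\preceq\tau_kI$ and $\bar G_k:=\E G_k\succeq cI$. Each moment of $G_k$ and $\xi_k$ is bounded in $k$. Also $\E\xi_k=0$ online, and $\E\xi_k=O(1/\tau_k)$ for finite data.

Let $\tilde\delta_k$ solve \eqref{eq:linear} for all $k\ge1$, with $\tilde\delta_0=0$. Then
\[
\E\|\tilde\delta_k\|^2\le(1-c/\tau_k+K/\tau_k^2)\E\|\tilde\delta_{k-1}\|^2+K/\tau_k^2,
\]
so $\E\|\tilde\delta_k\|^2\to0$. For each fixed $j$, the product $\Pi_{j,k}=(I-G_k/\tau_k)\cdots(I-G_{j+1}/\tau_{j+1})$ satisfies
\begin{equation}\label{eq:product}
\E\|\Pi_{j,k}\|_F^2\le s\exp\Big(-c\sum_{j<i\le k}1/\tau_i\Big).
\end{equation}
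On the event that the support is $S$ from time $j$ onward, $\delta_k-\tilde\delta_k=\Pi_{j,k}(\delta_j-\tilde\delta_j)$. The probabilities of these events increase to one, which proves (a).

(b) Fix $\Gamma\in(\kappa,\Gamma_S)$. Apply \eqref{eq:visit} with $U=U_S$, $\omega=H(S)$ and small $\eta$. Since $\ell H(S)<1$, the probability of no visit to $U_S$ during $[k/2,k]$ decays faster than every power of $k$. By Lemma \ref{lem:well}, the probability of losing the support after such a visit is at most $k^{1-\ell\Gamma+o(1)}$. Letting $\Gamma\uparrow\Gamma_S$ gives the upper bound.

For the lower bound, apply \eqref{eq:visit} with $U=C\setminus\R^S$, $\omega=\Gamma_S+\eta$ and $N=2k+2$, as in the proof of Theorem \ref{thm:limits}(b). For large $M$, the probability of a visit to $U$ is at least $k^{1-\eta-\ell(\Gamma_S+2\eta)+o(1)}$. Now let $\eta\downarrow0$.

The central limit theorem follows the argument of \citet{polyak}. Since $\tau_k=O(\log k)$, \eqref{eq:product} implies $\sum_k\|\delta_k-\tilde\delta_k\|<\infty$ almost surely. It therefore suffices to treat $\tilde\delta_k$. Rearranging \eqref{eq:linear},
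\[
\tilde\delta_{i-1}=\tau_i\bar G_i^{-1}(\tilde\delta_{i-1}-\tilde\delta_i)-\bar G_i^{-1}(G_i-\bar G_i)\tilde\delta_{i-1}+\bar G_i^{-1}\xi_i .
\]
Sum over $i\le k$. The matrices $\tau_i\bar G_i^{-1}$ are nondecreasing in the positive semidefinite order and have trace $O(\tau_i)$. Summation by parts shows that the first sum is $O(\log k)$ in $L^1$. The second sum is a martingale with second moment $o(k)$. The third has independent centered terms with bounded fourth moments, whose covariances tend to $\sigma^2\Sigma_{SS}^{-1}/b$. Lyapunov's central limit theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:over}}
\begin{proof}
Given $\beta\in\R^S$, first move to $m_S$ at cost zero. Let $d=|S_*\setminus S|$. If $d=0$, then $m_S=\theta_*$. Otherwise, delete the $d$ smallest in magnitude of the $s-s_*+d$ coordinates of $m_S$ in $S\setminus S_*$. By Lemma \ref{lem:moves}(c) and \eqref{eq:key}, this costs less than
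\[
\frac{d}{(s-s_*+d)\lambda}\le\frac{s_*}{s\lambda}\le\kappa .
\]
The resulting point lies in $\R^{S'}$ for a support $S'\supset S_*$, so it moves to $m_{S'}=\theta_*$ at cost zero. There are finitely many supports. By Lemma \ref{lem:visit}, any fixed neighborhood of $\theta_*$ is therefore visited infinitely often almost surely.

Now take $C_0=C$, $V(\theta)=\|\theta-\theta_*\|^2/\sigma^2$, and $D=\{\theta:\min_{j\in S_*}|\theta_j|\le\max_{l\notin S_*}|\theta_l|\}$. Outside $D$, the projection retains every coordinate in $S_*$ and does not increase $V$. On $D$,
\[
V\ge\Lambda:=\min_{j\in S_*}\theta_{*,j}^2/(2\sigma^2)>\kappa .
\]
Choose a rational $\alpha<1$ and $\epsilon>0$ with $\alpha(\Lambda-2\epsilon)>\kappa$, and put $h=\Lambda-\epsilon$. Lemma \ref{lem:drift}(b) gives \eqref{eq:drift}. By Lemma \ref{lem:step}(a), $\theta\in D$ implies $\|Y-X\theta_*\|^2/(2\sigma^2)\ge\tau\{\Lambda-V(\beta)\}$, so Markov's inequality gives \eqref{eq:jump}. Apply Lemma \ref{lem:trap} at the first visit to $\{V<\epsilon\}$ after time $j$, and let $j\to\infty$. Almost surely $\theta_k\notin D$ for all large $k$, which proves the theorem.
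\end{proof}

\end{document}
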